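\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QT}{\overline{Q_T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ut}{\tilde u}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{\textbf{Classical solutions to first-order extended mean field games\\ with strong space dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

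\begin{document}
\maketitle

\begin{abstract}
We prove existence and uniqueness of classical solutions to local, first order, extended mean field games on the torus, in any dimension. We assume that the Hamiltonian blows up at zero density, that the uniqueness condition holds strictly, and that scale-invariant structure conditions hold for large momenta. This extends a theorem of Mu\~noz by relaxing its restrictions on the space dependence and dropping the requirement of power growth. For standard games, and for model games and control problems with congestion, a Hamiltonian of order $|p|^\gamma$ may have a space gradient of any order below $|p|^{\gamma+1}$, and $\gamma$ may depend on $x$. For these model systems we also treat bounded initial densities that may vanish on open sets, and obtain a solution that is classical, with positive density, for $t>0$. This second result requires a coupling that is logarithmic near zero and grows at least like $(\log m)^2$, or, in the absence of congestion, is exactly logarithmic.
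\end{abstract}

\noindent\textit{\small MSC: 35Q89, 35B65, 35J66, 35J70.}

\noindent\textit{\small Keywords: congestion; quasilinear elliptic equations; oblique derivative problems; Bernstein method; Ishii--Lions method.}

\tableofcontents

\section{Introduction}

This paper is concerned with the classical solvability, in any dimension, of the first order system
\begin{equation}\tag{EMFG}\label{emfg}
\begin{cases}
-u_t+H(x,D_xu,m)=0 & (x,t)\in Q_T=\T\times(0,T),\\
m_t-\dv(B(x,D_xu,m))=0 & (x,t)\in Q_T,\\
m(x,0)=m_0(x),\quad u(x,T)=g(x,m(x,T)) & x\in\T.
\end{cases}
\end{equation}
Here $H$ is strictly decreasing in $m$, $g$ is strictly increasing in $m$, and $m_0$ is a probability density.

Mean field games (MFG) go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. The extended system, in which the flux $B$ need not be $mD_pH$, is due to Lions and Souganidis \cite{LS}, who proved uniqueness under the condition
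\begin{equation}\label{ell}
-4H_mD_pB>(B_m-D_pH)\otimes(B_m-D_pH).
\end{equation}

We first recall what is known about classical solutions, and refer to \cite{CG,GU,Mu1} for the weak theory. Lions \cite{Lions} observed that eliminating $m$ leads to an elliptic equation for $u$ in space and time. When $d>1$, the results based on this idea assume that $m_0>0$ and that
\begin{equation}\label{coer}
\lim_{m\to0^+}H(x,p,m)=+\infty.
\end{equation}
Mu\~noz \cite{Mu1} treated separated Hamiltonians $H(x,p)-f(x,m)$ of quadratic growth with subquadratic $D_xH$. For the planning problem, Porretta \cite{Po} treated Hamiltonians $H(p)-f(m)-V(x)$, and Bocchi and Porretta \cite{BP} treated the quadratic Hamiltonian of a Riemannian manifold with logarithmic coupling. When $d=1$, condition \eqref{coer} was removed in \cite{MM} for Hamiltonians $H(p,m)$, and compactly supported initial densities were treated in \cite{CMP} for $H=p^2/2-f(m)$.

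For the general system \eqref{emfg} the reference result is \cite[Theorem 1.1]{Mu2}. Its growth conditions are modeled on
\[
H\sim\psi(m)|p|^\gamma,\qquad -mH_m\sim\psi(m)|p|^{\gamma_1},\qquad |D_xH|\lesssim\psi(m)|p|^{\gamma_2},
\]
with $\gamma>1$ and $0\le\gamma_1\le\gamma$, and it requires
\begin{equation}\label{old}
\gamma_2\le\gamma_1,\qquad \gamma_2<2\gamma_1-\gamma+2,\qquad \lim_{m\to\infty}\psi(m)>0\ \text{ if }\gamma_1<\gamma.
\end{equation}
For instance, when $\gamma=2$ and $\gamma_1=0$, one needs $\gamma_2<0$. Our main result replaces these conditions with the weaker ones of Section \ref{sec:ass}. We keep \eqref{ell} and \eqref{coer}. The growth conditions are imposed only for large $|p|$ and for densities bounded away from zero, and they involve no exponents.

\begin{thm}\label{thm1}
Let $0<\nu<1$, and assume \textup{(M), (G), (E), (H), (B)} and \textup{(X)}. Then \eqref{emfg} has a unique classical solution $(u,m)\in C^{3,\nu}(\QT)\times C^{2,\nu}(\QT)$ with $m>0$.
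\end{thm}

Theorem \ref{thm1} contains the theorem of \cite{Mu2}. In fact, under the remaining hypotheses of that paper, all of \eqref{old} may be replaced by the single condition $\gamma_2<\gamma_1+1$ (Proposition \ref{prop:old}). The gain is larger for the systems that motivate the theory,
\begin{equation}\label{model}
H=\psi(m)\cH(x,p)-f(m)-V(x),\qquad B=m\mu(m)D_p\cH(x,p),\qquad \mu(m)=(1+m)^{-\alpha}.
\end{equation}
These are standard MFG if $\alpha=0$ and $\psi=1$, MFG with congestion if $\psi=\mu$, and mean field type control problems if $\psi=(m\mu)'$. Under assumptions (A1)--(A3) below, Theorem \ref{thm1} allows $D_x\cH$ to have any order $\gamma_2<\gamma+1$, with or without congestion. An example is
\begin{equation}\label{ex}
\cH(x,p)=(1+\mathsf A(x)p\cdot p)^{\gamma(x)/2},
\end{equation}
with arbitrary smooth $\mathsf A(x)>0$ and $\gamma(x)>1$. One may then take $0\le\alpha<4(1-1/\min\gamma)$ for games and $0\le\alpha<1$ for control problems. Another example is $\cH=\frac12\mathsf A(x)p\cdot p$, with $0\le\alpha<2$ for games. Even for $\alpha=0$, example \eqref{ex} lies outside the scope of \cite{BP,Mu1,Mu2,Po}.

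It is asked in \cite{MM,Mu2} whether the positivity of $m_0$ can be dispensed with when $d>1$. Our second result gives an affirmative answer for \eqref{model}, congestion included. The additional assumption (A4) says that $f$ is logarithmic near zero, and that either $f\gtrsim(\log m)^2$ at infinity, or $\alpha=0$ and $f$ is a multiple of $\log m$. It holds for $f(m)=\log m+m^r$, $r>0$.

\begin{thm}\label{thm2}
Let $0<\nu<1$, let $H,B$ be given by \eqref{model}, and assume \textup{(A1)--(A4)} and \textup{(G)}. Let $m_0\in L^\infty(\T)$ be any probability density. Then there is a unique pair
\[
(u,m)\in C^{3,\nu}_{\rm loc}(\T\times(0,T])\times C^{2,\nu}_{\rm loc}(\T\times(0,T]),
\]
with $m>0$ and $u_t$ bounded below, that satisfies the two equations and the terminal condition of \eqref{emfg}, and such that $m(\cdot,t)\to m_0$ weakly as measures when $t\to0$.
\end{thm}

We now describe the proofs. The elliptic formulation, the $C^0$ estimate and the use of the method of continuity follow \cite{Lions,Mu1,Mu2}. For separated systems, the gradient bound in \cite{Mu1} applies Bernstein's method to the Hamiltonian plus a multiple of $\ut^2$, where $\ut-u$ is affine in $t$. It also uses the maximum principle for $u_t$ to bound $m$ from below at the maximum point. We borrow both ideas. The new device is to put $\ut^2$ \emph{in place of the density}, and to work with
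\[
w=H\bigl(x,D_xu,e^{\theta}\bigr),\qquad \theta=\theta_0-\tfrac{\ep}{2}\ut^2 .
\]
The weight of $\ut^2$ then adjusts itself to the size of $mH_m$, and the worst terms produced by the space dependence combine into Poisson brackets. A single differential inequality (Lemma \ref{key}) gives first an upper bound for $m$ and then the gradient bound.

For Theorem \ref{thm2}, we bound $u$ from below by De Giorgi's iteration. We then localize Lemma \ref{key} in time to show that $m$ is exponentially small where $u_t$ is comparable to a large local maximum. This step is akin to Porretta's interior upper bound for $c|D_xu|^2+\log m$ in the quadratic case \cite{Po}. At such points the equation is almost independent of $u_t$, and we conclude with the doubling of variables of Ishii and Lions \cite{IL}.

We do not know whether the threshold $\gamma+1$ is optimal, nor whether the density in Theorem \ref{thm2} always remains bounded as $t\to0$.

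\subsection*{Notation}
Subscripts $x,p,m,\rho,\theta,t$ denote partial derivatives, $Du=(D_xu,u_t)$, $a:M=\tr(aM)$, and repeated indices are summed. The Poisson bracket is $\{F,G\}=F_p\cdot G_x-F_x\cdot G_p$, taken componentwise if $G$ is a vector. The positive constants $c,C$ may change from line to line. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$.

\section{Assumptions}\label{sec:ass}

Fix a smooth increasing diffeomorphism $\Gamma:(0,\infty)\to\R$, and regard functions of $m$ also as functions of $\rho=\Gamma(m)$. In all our applications $\Gamma=\log$, except for one case of Lemma \ref{lem:intm}. Set
\[
\beta=-H_\rho,\qquad a=\tfrac12\Gamma'(m)(B_p+B_p^T),\qquad b=B_m,\qquad h=\Gamma'(m)\dv_xB,\qquad Y=b-H_p .
\]
The two equations of \eqref{emfg} then read
\begin{equation}\label{sys}
u_t=H(x,D_xu,\rho),\qquad \rho_t=a:D^2_{xx}u+b\cdot D_x\rho+h.
\end{equation}
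Growth will be measured in terms of
\[
P=|p|,\qquad \ell=H_p\cdot p-H,\qquad \kappa=\ell/P^2,
\]
on the sets $\cR_K=\{(x,p,\rho):\rho\ge-K,\ H(x,p,\rho)\ge-K\}$. Conditions (H), (B) and (X) are required for every $K\ge1$. Their inequalities must hold, for some $N=N(K)$, at the points of $\cR_K$ with $P\ge N$. Their limits are taken as $P\to\infty$, uniformly in $\cR_K$.

\begin{itemize}
\item[(M)] (Initial density) $m_0\in C^4(\T)$, $m_0>0$ and $\int m_0=1$.

\item[(G)] (Terminal cost) $g\in C^4(\T\times(0,\infty))$, $g_m>0$, and the range of $g(x,\cdot)$ does not depend on $x$.

\item[(E)] (Ellipticity and coercivity) $H$ and $B$ are $C^4$ on $\T\times\R^d\times(0,\infty)$, $H_m<0$, and \eqref{ell} holds in the sense of quadratic forms. For fixed $(x,p)$, \eqref{coer} holds and $H\to-\infty$ as $m\to\infty$. For fixed $m$, $\min_xH\to+\infty$ as $P\to\infty$. Finally, for some $C_0$,
\begin{equation}\tag{E1}\label{E1}
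|b\cdot H_x+\beta h|\le C_0(1+|H|)\quad\text{when }p=0.
\end{equation}

\item[(H)] (Growth of $H$) $\ell\to+\infty$, and
\begin{equation}\tag{H1}\label{H1}
N^{-1}\kappa I\le H_{pp}\le N\kappa I,\qquad P|H_p|+\beta\le N\ell,\qquad P|\beta_p|+|\beta_\rho|\le N\beta.
\end{equation}

\item[(B)] (Growth of $B$, and strict form of \eqref{ell})
\begin{gather}
N^{-1}|a|I\le a\le N\kappa I,\quad P|a_p|+|a_\rho|\le N|a|,\quad |b_p|\le N\kappa,\quad |b_\rho|\le N\sqrt{\beta\kappa},\tag{B1}\label{B1}\\
4\beta a\ge(1+N^{-1})\,Y\otimes Y.\tag{B2}\label{B2}
\end{gather}

\item[(X)] (Space dependence) For a function $G(x,p)$, let $J=\{G,H\}$ and
\begin{align*}
[G]&=\ell^{-1}\bigl(P^{-1}|G_x|+|G_{xp}|+P^{-2}|G_{xx}|\bigr),\\
\omega_1&=[H]+\frac{|\beta_x|}{\beta P}+\frac{|a_x|}{|a|P}+\frac{|h|+P|h_p|+|h_\rho|+P^{-1}|h_x|}{\ell},\\
\omega_2(G)&=\frac{|J|+P|J_p|+P^{-1}|J_x|}{\beta\ell}+\frac{|\{G,Y\}|}{\ell\sqrt{\beta\kappa}}.
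\end{align*}
We require that $\omega_1\to0$, and that $\omega_2(H(\cdot,\cdot,\theta))\to0$ uniformly for $\max(-K,\rho-K)\le\theta\le\rho$.
\end{itemize}

\begin{rem}
Roughly, (X) allows each derivative in $x$ to cost a factor $o(|p|)$. For $G=H(\cdot,\cdot,\theta)$ we have $J=-\int_\theta^\rho\{G,\beta\}\,d\rho'$. Hence the condition on $\omega_2$ follows from the other ones if $\beta$ and $Y$ obey the natural bounds
\[
P^2|\beta_{pp}|\lesssim\beta,\quad |\beta_{xp}|+P^{-2}|\beta_{xx}|=o(\beta),\quad P|Y_p|\lesssim\sqrt{\beta\kappa},\quad |Y_x|=o(P\sqrt{\beta\kappa}).
\]
\end{rem}

We now compare with \cite{Mu2}, taking $\Gamma=\log$. The hypotheses of that paper\footnote{We read (HM2) in \cite{Mu2} with a factor $m$ in front of $D_pH_m$, which is how it is used there. We read the lower bound in its condition (B1) with $1+|p|$, as ellipticity at $p=0$ requires.} give (M), (G), (E) and \eqref{B2}; for \eqref{E1}, see the proof of \cite[Lemma 3.2]{Mu2}. With $\psi$ positive, continuous and non-increasing, they also give
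\begin{equation}\label{old1}
H_{pp}\asymp\psi(1+P)^{\gamma-2}I,\qquad |H_p|\lesssim\psi(1+P)^{\gamma-1},
\end{equation}
and, for $P\ge1$,
\begin{equation}\label{old2}
\begin{gathered}
a\asymp\psi P^{\gamma-2}I,\qquad |b_p|+P|a_p|\lesssim\psi P^{\gamma-2},\qquad \psi P^{\gamma_1}+P|\beta_p|+|\beta_\rho|+P|b_\rho|\lesssim\beta,\\
|H_x|+|H_{xx}|+|\beta_x|+P(|H_{xp}|+|h|+|h_x|+|b_x|)+P^2(|a_x|+|h_p|)\lesssim\psi P^{\gamma_2}.
\end{gathered}
\end{equation}

\begin{prop}\label{prop:old}
Assume \textup{(E)}, \eqref{B2}, \eqref{old1} and \eqref{old2}, with $\gamma>1$ and $\gamma_2<\gamma_1+1$. Then \textup{(H), (B)} and \textup{(X)} hold.
\end{prop}

\begin{proof}
On $\cR_K$ with $P\ge1$, \eqref{old1} gives $-C\le-H(x,0,\rho)\le K+C\psi P^\gamma$. The middle term tends to $+\infty$ with $\rho$, so $\psi P^\gamma\to\infty$ as $P\to\infty$, whether or not $\rho$ stays bounded. Therefore
\[
\ell=\int_0^1\sigma H_{pp}(x,\sigma p,\rho)p\cdot p\,d\sigma-H(x,0,\rho)\asymp\psi P^\gamma .
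\]
Since $a_\rho=\frac12(b_p+b_p^T)-a$, we have $|a_\rho|\lesssim|a|$. Thus $\psi$ changes by a bounded factor when $\rho$ changes by a bounded amount. From $|\beta_\rho|\lesssim\beta$ we then get $\beta\lesssim H(x,p,\rho-1)-H(x,p,\rho)\lesssim\ell$. This proves (H), and also (B), because $\beta/P\lesssim\sqrt{\beta\kappa}$.

Let $X=\psi P^{\gamma_2}$, so that $X\lesssim\beta P$, and let $G=H(\cdot,\cdot,\theta)$. Estimating each product separately,
\[
|J|+P|J_p|+P^{-1}|J_x|\lesssim X\ell/P,\qquad |\{G,Y\}|\lesssim X\kappa.
\]
Since $h_\rho=\dv_xb-h$, we obtain $\omega_1+\omega_2(G)\lesssim X/(\beta P)\lesssim P^{\gamma_2-\gamma_1-1}\to0$.
\end{proof}

For the systems \eqref{model} we take $\cH,f,V$ of class $C^5$ and $\alpha\ge0$, and we use the following assumptions, with a fixed $\delta\in(0,1]$.
\begin{itemize}
\item[(A1)] $\cH\ge0$ and $\cH_{pp}>0$. For some $\gamma>1$ with $\gamma\ge\alpha$, and all large $P$,
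\begin{gather*}
\cH\gtrsim P^\gamma,\qquad \cH_p\cdot p-\cH\gtrsim\cH,\qquad \cH_{pp}\gtrsim\cH P^{-2}I,\\
|D_p^j\cH|\lesssim\cH P^{-j}\quad(j\le3),\qquad |D_x^iD_p^j\cH|\lesssim\cH P^{i-j-\delta}\quad(i\ge1,\ i+j\le3).
\end{gather*}
\item[(A2)] Either $\psi=\mu$ and $4\cH\cH_{pp}\ge(1+\delta)\alpha\,\cH_p\otimes\cH_p$, or $\psi=(m\mu)'$ and $\alpha<1$.
\item[(A3)] $f'>0$, $|mf''|\lesssim f'$, $f(0^+)=-\infty$ and $f(+\infty)=+\infty$.
\item[(A4)] $mf'(m)\to c_0>0$ as $m\to0$, and $|m(mf')'|\lesssim m^\delta$ for $m\le1$. Either $f(m)\gtrsim(\log m)^2$ for large $m$, or $\alpha=0$ and $f=c_0\log$.
\end{itemize}
In example \eqref{ex}, each derivative in $x$ costs at most a factor $\log P$. Moreover, $\cH^{1/\gamma(x)}$ is convex in $p$, so $\cH\cH_{pp}\ge(1-1/\gamma(x))\cH_p\otimes\cH_p$. This gives the range of $\alpha$ stated in the introduction.

\begin{prop}\label{prop:model}
Under \textup{(A1)--(A3)}, the system \eqref{model} satisfies \textup{(E), (H), (B)} and \textup{(X)} with $\Gamma=\log$. Moreover, on any set where $P$ is large and $\ell\asymp\psi\cH\gtrsim1$, the inequalities \eqref{H1}, \eqref{B1}, \eqref{B2} hold, and
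\begin{equation}\label{om}
\omega_1+[G]+\omega_2(G)\lesssim P^{-\delta}+\frac{|\lambda_1-\lambda_2\psi|\,\cH}{\beta\ell P}
\end{equation}
for $G=\lambda_1\cH-\lambda_2V+\mathrm{const}$, with constants $\lambda_1\asymp\psi$ and $\lambda_2\in\{0,1\}$.
\end{prop}

\begin{proof}
In both cases of (A2),
\[
\psi(0)=1,\quad c\mu\le\psi\le\mu,\quad -\psi'\asymp\frac{\alpha\mu}{1+m},\quad |\mu'|+(1+m)|\psi''|+|(m\mu)''|\lesssim|\psi'|.
\]
The coefficients are
\begin{gather*}
\beta=m|\psi'|\cH+mf',\qquad a=\mu\cH_{pp},\qquad b=(m\mu)'\cH_p,\qquad h=\mu\tr\cH_{xp},\\
\ell=\psi(\cH_p\cdot p-\cH)+f+V,
\end{gather*}
and $Y=m\psi'\cH_p$ or $Y=0$, respectively. As $m|\mu'|\le\alpha\mu$, (A2) gives \eqref{ell} and \eqref{B2} everywhere. By (A3), $mf'$ is a Lipschitz function of $f$, so $mf'\lesssim1+|f|$. This yields \eqref{E1}, and the rest of (E) is clear.

Where $\ell\asymp\psi\cH\gtrsim1$ we have $|f|\lesssim\ell$, and hence $\beta\lesssim\ell$. Also $|b_\rho|\lesssim\beta/P$. The other inequalities in \eqref{H1} and \eqref{B1}, and the bound $\omega_1+[G]\lesssim P^{-\delta}$, are read off from (A1). Finally,
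\[
J=(\lambda_2\psi-\lambda_1)\cH_p\cdot V_x,\qquad |\{G,Y\}|\lesssim\frac{m|\psi'|\cH}{P}\,\ell P^{-\delta}\lesssim\sqrt{\beta\kappa}\,\ell P^{-\delta},
\]
which proves \eqref{om}.

On $\cR_K$ we have $-C\le f\le\psi\cH+C$. So $\ell\asymp\psi\cH\to\infty$, as in the previous proof. For $G=H(\cdot,\cdot,\theta)$ we have $\lambda_1=\psi(e^\theta)$, $\lambda_2=1$ and $|\lambda_1-\psi|\cH\lesssim\beta$, and (X) follows.
\end{proof}

\section{A priori estimates and classical solutions}

In this section the assumptions of Theorem \ref{thm1} are in force, and $(u,m)\in C^3(\QT)\times C^2(\QT)$ is a solution with $m>0$. We write $p=D_xu$ and $M=D^2_{xx}u$.

\subsection{The quasilinear equation and its linearization}

By (E), the equation $H(x,p,m)=s$ defines a $C^4$ function $m=H^{-1}(x,p,s)>0$ on $\T\times\R^{d+1}$. Consider the transport operators
\[
\cT=\partial_t-H_p\cdot D_x,\qquad \cS=\partial_t-b\cdot D_x=\cT-Y\cdot D_x .
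\]
The first equation in \eqref{sys} and its derivatives give
\begin{equation}\label{Tid}
\cT u=-\ell,\qquad \cT u_t=-\beta\rho_t,\qquad \cT p=H_x-\beta D_x\rho .
\end{equation}
Substituting in the second equation, we see as in \cite[Proposition 3.1]{Mu2} that \eqref{emfg} is equivalent to $m=H^{-1}(x,Du)$ together with
\begin{equation}\tag{Q}\label{Q}
\begin{cases}
\tr(A(x,Du)D^2u)=F(x,Du)&\text{in }Q_T,\\
-u_t+H(x,D_xu,m_0)=0&\text{at }t=0,\\
u-g(x,H^{-1}(x,Du))=0&\text{at }t=T.
\end{cases}
\end{equation}
Here $F=-b\cdot H_x-\beta h$, and $A$ is the symmetric matrix with
\begin{equation}\label{A}
A(\xi,\tau)\cdot(\xi,\tau)=z^2-z\,Y\cdot\xi+\beta a\xi\cdot\xi,\qquad z=\tau-H_p\cdot\xi .
\end{equation}
It is positive definite by \eqref{ell}, its $tt$ entry is $1$, and both boundary conditions are oblique. Where \eqref{B2} holds,
\begin{equation}\label{strict}
z^2\pm z\,Y\cdot\xi+\beta a\xi\cdot\xi\ge c\,(z^2+\beta a\xi\cdot\xi)\qquad(z\in\R,\ \xi\in\R^d).
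\end{equation}

The equation also has the divergence form $\dv_{x,t}\cA(x,Du)=0$, where $\cA=(B,-m)$ is evaluated at $m=H^{-1}(x,p,s)$. Along a path $(p,s)$ with nonzero velocity,
\[
\dot\cA\cdot(\dot p,\dot s)=B_p\dot p\cdot\dot p+\dot m\,Y\cdot\dot p-H_m\dot m^2>0,
\]
so $\cA(x,\cdot)$ is strictly monotone. For two solutions of the equations and $\Phi\in C^1(\R)$, the Lasry--Lions computation gives
\begin{equation}\label{LLid}
\frac{d}{dt}\int_{\T}(m-\bar m)\Phi(u-\bar u)=-\int_{\T}\Phi'(u-\bar u)\bigl(\cA(x,Du)-\cA(x,D\bar u)\bigr)\cdot D(u-\bar u).
\end{equation}
We will write $\cA(x,0)=(B^0(x),-m^0(x))$.

It is simpler to linearize \eqref{sys} than \eqref{Q}. For each variable $y\in\{x_i,p_i,\rho\}$, let $\cC_y=a_y:M+b_y\cdot D_x\rho+h_y$, and define
\begin{equation}\label{L}
\cL w=a:D^2_{xx}w-\cS\zeta+\cC_p\cdot D_xw+\cC_\rho\zeta,\qquad\text{where }\zeta=-\beta^{-1}\cT w .
\end{equation}
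Then $\beta\cL w$ equals $\tr(AD^2w)$ plus first order terms, so $\cL w\le0$ at an interior maximum of $w$. For $w=u_t$ we have $\zeta=\rho_t$, and differentiating the second equation of \eqref{sys} in $t$ shows that
\begin{equation}\label{Lut}
\cL u_t=0 .
\end{equation}

\subsection{Estimates for the solution and the boundary densities}

The next lemma is essentially \cite[Lemma 3.2]{Mu2}. We include the proof because we need the dependence of the constants on $m_0$.

\begin{lem}\label{lem:C0}
We have $u\le C$, $m(\cdot,T)\le C$ and $u_t\ge-C$, where $C$ depends on $m_0$ only through an upper bound for it. We also have $u\ge-C'$ and $m(\cdot,T)\ge1/C'$, where $C'$ depends on $m_0$ only through a positive lower bound for it.
\end{lem}

\begin{proof}
Consider a maximum point of $u+e^{\lambda t}$, with $\lambda$ large. There $p=0$. If the point is interior, then $H=u_t=-\lambda e^{\lambda t}$, and \eqref{E1} gives
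\[
0\ge F+\lambda^2e^{\lambda t}\ge\lambda^2e^{\lambda t}-C_0(1+\lambda e^{\lambda t})>0 .
\]
If $t=0$, then $H(x,0,\max m_0)\le u_t\le-\lambda$, which is also false for large $\lambda$. Hence $t=T$ and $H(x,0,m)\ge-\lambda e^{\lambda T}$, so $m\le C$ at this point. It follows that $u(\cdot,T)\le\max_xg(x,C)$ and that $u$ is bounded above. By (G), so is $m(\cdot,T)$. By \eqref{Lut}, $u_t=H$ attains its minimum on $\partial Q_T$, where it is bounded below by (E). The last two bounds follow in the same way from the minimum of $u-e^{\lambda t}$.
\end{proof}

\subsection{The Bernstein argument}

We look for strict subsolutions of $\cL$ of the form $G(x,D_xu,\theta)$, where $G$ is decreasing in $\theta$ and $\theta$ is concave in $u$. Convexity of $G$ in $p$ produces a good term that controls $M$ and $D_x\rho$. Concavity of $\theta$ produces a good term proportional to $(\cT u)^2=\ell^2$. The conditions below ensure that these two terms absorb everything else.

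Let $G(x,p,\theta)$ be $C^3$, and set $k=-G_\theta$. We call $G$ \emph{$(N,\omega)$-admissible} at a point $(x,p,\rho,\theta)$ if \eqref{H1}, \eqref{B1}, \eqref{B2} hold at $(x,p,\rho)$, and
\begin{gather*}
N^{-1}\kappa I\le G_{pp}\le N\kappa I,\qquad P|G_p|\le N\ell,\qquad 0<k\le N\beta,\qquad P|k_p|+|k_\theta|\le Nk,\\
\omega_1+\omega_2(G)+[G]+\frac{|k_x|}{kP}\le\omega .
\end{gather*}

\begin{rem}\label{rem:adm}
Let $G=H(x,p,\theta)$, $(x,p,\rho)\in\cR_K$ and $\max(-K,\rho-K)\le\theta\le\rho$. The segment from $(x,p,\theta)$ to $(x,p,\rho)$ lies in $\cR_K$. On it, for large $P$, we have $|\beta_\rho|\lesssim\beta$ and $|\ell_\rho|=|\beta-\beta_p\cdot p|\lesssim\ell$. So $\beta$ and $\ell$ are comparable at its two ends. Hence $k\asymp\beta$, and $G$ is $(N,\omega)$-admissible, with $N$ depending only on $K$ and the data, and with $\omega\to0$ as $P\to\infty$.
\end{rem}

\begin{lem}\label{key}
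For each $N\ge1$ there is $\ep=\ep(N,d)\in(0,\frac12)$ with the following property. Given $\lambda,\lambda'\in\R$ and a $C^2$ function $\chi(t)$, let
\[
\ut=u+\lambda t+\lambda',\qquad \theta=\chi(t)-\tfrac\ep2\ut^2,\qquad w=G(x,D_xu,\theta).
\]
Then $\cL w>0$ at every point where $G$ is $(N,\omega)$-admissible and
\begin{equation}\label{small}
|\ut|\le N,\qquad |\lambda|+|\chi'|\le\ep\ell,\qquad |\chi''|\le\ep^2\ell^2,\qquad \omega\le\ep^2k/\beta .
\end{equation}
\end{lem}

\begin{proof}
\textbf{Step 1: an identity.} By \eqref{Tid}, with $J=\{G,H\}$,
\begin{equation}\label{Tw}
\cT w=J-\beta G_p\cdot D_x\rho-k\bigl(\chi'+\ep\ut(\ell-\lambda)\bigr).
\end{equation}
Thus $D_xw=MG_p+\xi$ and $\zeta=G_p\cdot D_x\rho+\zeta_0$, where
\[
\xi=G_x+\ep\ut kp,\qquad \zeta_0=\frac k\beta\bigl(\chi'+\ep\ut(\ell-\lambda)\bigr)-\frac J\beta .
\]
Differentiating the second equation of \eqref{sys} in $x_l$ gives
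\[
a:D^2_{xx}u_{x_l}-\cS\rho_{x_l}+\cC_{x_l}+\cC_p\cdot D_xu_{x_l}+\cC_\rho\rho_{x_l}=0 .
\]
We multiply by $G_{p_l}$ and subtract from \eqref{L}. With $\partial_j$ denoting the total derivative in $x_j$, the result is
\begin{equation}\label{id}
\cL w=a_{ij}M_{il}\,\partial_jG_{p_l}+a_{ij}\partial_j\xi_i-\cS(G_p)\cdot D_x\rho-\cS\zeta_0-\cC_x\cdot G_p+\cC_p\cdot\xi+\cC_\rho\zeta_0 .
\end{equation}

\textbf{Step 2: basic bounds.} Constants now depend only on $N$ and $d$. Set
\[
Z^2=\kappa\bigl(|a||M|^2+\beta|D_x\rho|^2\bigr),\qquad \eta=\ep k/\beta .
\]
Then $\eta\lesssim\ep$, $\omega\le\ep\eta$ and $\ep k\lesssim\eta\ell$. We call a term \emph{negligible} if it is bounded by $C\eta\ell(Z+\ep\ell)$, and write $\approx$ for equality up to such terms. In particular, $\omega\ell(Z+\ell)$ is negligible. Admissibility and \eqref{small} give
\begin{gather*}
|a||M|+\sqrt{\beta\kappa}\,|D_x\rho|\lesssim Z,\qquad |Y|\lesssim\sqrt{\beta|a|},\qquad \beta/P\lesssim\sqrt{\beta\kappa}\lesssim\ell/P,\qquad |b|\lesssim\ell/P,\\
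|D_x\theta|\lesssim\ep P,\qquad |\cS\theta|\lesssim\ep\ell,\qquad P^{-1}|\xi|+|\zeta_0|\lesssim\eta\ell .
\end{gather*}
From $\cS p=H_x-(\beta D_x\rho+MY)$ and $\cS\rho=a:M+h$ we get
\[
P^{-1}|\cS p|+|\cS\rho|\lesssim Z+\ep\ell .
\]
Each $\phi\in\{k,\beta,\ell\}$ satisfies $P|\phi_p|+|\phi_\rho|+|\phi_\theta|\lesssim\phi$ and $|\phi_x|\lesssim\omega P\phi$. Also, $J_\rho=-\{G,\beta\}$ and $J_\theta=-\{k,H\}$ are $O(\omega\beta\ell)$. By the chain rule,
\begin{equation}\label{chain}
|\cS\phi|\lesssim\phi\,(Z+\ep\ell)\quad\text{for }\phi\in\{k,\beta,\ell\},\qquad |\cS J|\lesssim\omega\beta\ell\,(Z+\ell).
\end{equation}

\textbf{Step 3: the seven terms of \eqref{id}.} Since $|G_{px}|+|k_p||D_x\theta|\lesssim\eta\ell$, the first term is
\[
a_{ij}M_{il}\,\partial_jG_{p_l}\approx\tr(aMG_{pp}M).
\]
For the second, $|a||\partial_jG_x|\lesssim\omega\ell(Z+\ell)$ and $|a||\partial_j(kp)|\lesssim k(Z+\ep\ell)$. Only the derivative of the explicit factor $\ut$ remains:
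\[
a_{ij}\partial_j\xi_i\approx\eta\beta\,ap\cdot p .
\]
For the third, $|k_p||\cS\theta||D_x\rho|\lesssim\eta\ell(\beta/P)|D_x\rho|\lesssim\eta\ell Z$, so
\[
-\cS(G_p)\cdot D_x\rho\approx G_{pp}(\beta D_x\rho+MY)\cdot D_x\rho+\bigl(G_{p_lx}\cdot b-G_{p_lp}\cdot H_x\bigr)\rho_{x_l}.
\]
For the fourth, we use \eqref{chain} and $(k/\beta)|\chi''|\le\eta\ep\ell^2$. Again only the derivative of the explicit factor $\ut$ remains. As $\cT\ut=\lambda-\ell$,
\[
-\cS\zeta_0\approx\eta\,\cT\ut\,\cS\ut=\eta\bigl((\cT\ut)^2-\cT\ut\;Y\cdot p\bigr).
\]
In the fifth and sixth terms, the parts that contain derivatives of $a$ or $h$ are bounded by $C\omega\ell(Z+\ell)$ and $C\eta\ell(Z+\omega\ell)$, respectively. Moreover, $\ep kP|b_p||D_x\rho|\lesssim\eta\ell Z$. Hence
\[
-\cC_x\cdot G_p+\cC_p\cdot\xi\approx-\{G,b_l\}\rho_{x_l}.
\]
The last term is negligible, because $|\cC_\rho|\lesssim Z+\omega\ell$.

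\textbf{Step 4: conclusion.} The terms linear in $D_x\rho$ need not be negligible separately. However, since $b=H_p+Y$, the total coefficient of $\rho_{x_l}$ in them is
\[
-\{G_{p_l},H\}-\{G,H_{p_l}\}+G_{p_lx}\cdot Y-\{G,Y_l\}=-J_{p_l}+G_{p_lx}\cdot Y-\{G,Y_l\}.
\]
This is $O(\omega\ell\sqrt{\beta\kappa})$, so their sum is negligible. Choose an orthonormal basis in which $G_{pp}$ is diagonal, with entries $g_l\asymp\kappa$. By \eqref{strict} with $z=\beta\rho_{x_l}$, the quadratic terms add up to
\[
\sum_lg_l\bigl(aD_xu_{x_l}\cdot D_xu_{x_l}+\rho_{x_l}Y\cdot D_xu_{x_l}+\beta\rho_{x_l}^2\bigr)\ge cZ^2 .
\]
By \eqref{strict} with $z=\cT\ut$ and $\xi=p$, the two terms with the factor $\eta$ add up to at least $c\eta\ell^2$. Young's inequality and $\eta\lesssim\ep$ now give
\[
\cL w\ge cZ^2+c\eta\ell^2-C\eta\ell(Z+\ep\ell)\ge(c-C\ep)\eta\ell^2,
\]
which is positive for small $\ep$.
\end{proof}

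In each application below, the constant $N$ can be chosen independently of $\ep\in(0,1)$. We then fix $\ep=\ep(N,d)$ without further comment.

\subsection{Estimates for the density and the space-time gradient}

\begin{lem}\label{lem:m}
We have $m\le C$ in $\QT$, where $C$ depends on $m_0$ only through positive upper and lower bounds for it.
\end{lem}

\begin{proof}
Let $\theta_0=\max_{\QT}(\rho+\frac\ep2u^2)$, $\theta=\theta_0-\frac\ep2u^2$ and $w=H(x,D_xu,\theta)$. Since $\rho\le\theta$, we have $w-u_t\le0$, with equality at a point where $\rho=\theta$.

Suppose that $\theta_0$ is large. By Lemma \ref{lem:C0}, this point is interior, and there $(x,p,\rho)\in\cR_K$ for a fixed $K$. Since $\rho$ is large and $H\ge-K$, (E) forces $P$ to be large. Remark \ref{rem:adm}, Lemma \ref{key} and \eqref{Lut} give $\cL(w-u_t)>0$. This is impossible at an interior maximum, so $\theta_0\le C$.
\end{proof}

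\begin{thm}\label{thm:apriori}
There is a constant $C$, which depends on $m_0$ only through $\|m_0\|_{C^1}$ and $\|1/m_0\|_{C^0}$, such that
\[
\|u\|_{C^1(\QT)}+\|m\|_{C^0(\QT)}+\|1/m\|_{C^0(\QT)}\le C .
\]
\end{thm}

\begin{proof}
By Lemma \ref{lem:C0}, we may fix $\theta_0$ with $\rho\ge\theta_0$ on $\partial Q_T$. We may also fix $\lambda,\lambda'$ such that $\ut=u+\lambda t+\lambda'$ satisfies $\ut(\cdot,0)\le-1$ and $\ut(\cdot,T)\ge1$. Let $\theta=\theta_0-\frac\ep2\ut^2$ and $w=H(x,D_xu,\theta)$. On $\partial Q_T$ we have $\rho\ge\theta$, that is, $u_t\le w$. By \eqref{Lut},
\begin{equation}\label{utw}
u_t\le\max_{\QT}w\quad\text{in }\QT .
\end{equation}
Consider a maximum point of $w$. There \eqref{utw} says that $\rho\ge\theta$, and Lemma \ref{lem:m} gives $\rho\le C$. So Remark \ref{rem:adm} applies with a fixed $K$. Suppose that $\max w$ is large. Then $P$ and $\ell$ are large, $\omega$ is small, and $k\asymp\beta$.

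\textbf{Case 1:} $0<t<T$. Lemma \ref{key} gives $\cL w>0$, a contradiction.

\textbf{Case 2:} $t=0$. Then $\cT w\le0$ and $|D_x\rho|\le C$. But \eqref{Tw} gives
\[
\cT w\ge\ep k(\ell-\lambda)-(\omega+C/P)\beta\ell>0 .
\]

\textbf{Case 3:} $t=T$. Then $\cT w\ge0$. The terminal condition reads $\rho=R(x,u)$, where $R_u>0$, and $|R_x|\le C$ by Lemma \ref{lem:C0}. Since $G_p\cdot p=\ell(x,p,\theta)+w>0$, we get $G_p\cdot D_x\rho\ge-C\ell/P$. But then \eqref{Tw} gives
\[
\cT w\le-\ep k(\ell-\lambda)+(\omega+C/P)\beta\ell<0 .
\]

Hence $w\le C$. By \eqref{utw} and Lemma \ref{lem:C0}, $|u_t|\le C$. From $H(x,D_xu,\theta_0)\le w$ and (E) we get $|D_xu|\le C$. The bounds for $m=H^{-1}(x,Du)$ follow.
\end{proof}

\subsection{Classical solutions}

We use the following classical fact. It combines the H\"older gradient estimates \cite[Lemmas 2.1 and 2.3]{Li84} with the Schauder theory for oblique problems \cite[Section 6.7]{GT}, \cite{Li82}; see also \cite[Sections 2.3 and 4]{Mu1}.

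\begin{thm}\label{thm:reg}
Let $u\in C^{3,\nu}(\QT)$, with $\|u\|_{C^1}\le K$, solve $\tr(A(x,Du)D^2u)=F(x,Du)$ in $Q_T$ and $\mathcal N(x,t,u,Du)=0$ on $\partial Q_T$. Let $A,F\in C^3$ and $\mathcal N\in C^4$, with $A$ positive definite and $\mathcal N$ oblique. Then $\|u\|_{C^{3,\nu}}$ is bounded in terms of $K,\nu,d,T$ and of the norms, ellipticity and obliqueness constants of $A,F,\mathcal N$ on bounded sets. The estimate is local in $t$: away from a component of $\partial Q_T$, the condition on that component is not needed.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm1}]
For two solutions, \eqref{LLid} with $\Phi(z)=z$ and the monotonicity of $g$ give $Du=D\bar u$. Hence $m=\bar m$, and then $u=\bar u$ by the terminal condition.

For existence, we use a homotopy that leaves $H$ and $B$ unchanged, so that (X) is preserved. Fix $z_0$ in the range of $g$, and define $j(x)>0$ by $g(x,j(x)m^0(x))=z_0$. Let $\vartheta\in C_c^\infty(0,\infty)$ equal $1$ on the range of $m^0$. For $\sigma\in[0,1]$, consider
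\[
\begin{cases}
u_t=H(x,D_xu,m),\qquad m_t-\dv(B(x,D_xu,m))=-(1-\sigma)\vartheta(m)\dv B^0,\\
m(\cdot,0)=\sigma m_0+(1-\sigma)m^0,\qquad u(x,T)=g\bigl(x,j(x)^{1-\sigma}m(x,T)\bigr).
\end{cases}
\]
For $\sigma=0$ a solution is $(z_0,m^0)$, and for $\sigma=1$ this is \eqref{emfg}.

The equations have the form \eqref{sys}, with $h$ modified by a $C^3$ function of $(x,m)$ with compact support. This preserves \eqref{E1} and changes $\omega_1$ by $O(1/\ell)$. The proofs of Lemma \ref{lem:C0} through Theorem \ref{thm:apriori} use only the form \eqref{sys}, and not the conservation of mass. They therefore apply uniformly in $\sigma$. By Theorem \ref{thm:reg}, the set of $\sigma$ for which there is a solution $u\in C^{3,\nu}(\QT)$ is closed.

The corresponding problem \eqref{Q} defines a $C^1$ map from $C^{3,\nu}(\QT)\times[0,1]$ to $C^{1,\nu}(\QT)\times C^{2,\nu}(\partial Q_T)$. At a solution, its derivative in $u$ is
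\[
w\mapsto\bigl(\beta\cL w,\ -\cT w|_{t=0},\ (w+c_T\cT w)|_{t=T}\bigr),
\]
with a positive function $c_T$. This operator is injective by the strong maximum principle and Hopf's lemma. It is thus invertible by the Fredholm alternative for oblique problems \cite[Section 6.7]{GT}. By the implicit function theorem, the set of solvable $\sigma$ is also open, and so it contains $1$.
\end{proof}

\section{Initial densities that may vanish}

We now consider \eqref{model} under (A1)--(A4) and (G). Until the last subsection, $m_0$ satisfies (M) and $(u,m)$ is the solution given by Theorem \ref{thm1}. \emph{Constants depend on $m_0$ only through an upper bound for it.} By Lemma \ref{lem:C0}, we may fix such a constant $K$ with $u\le K$ and $u_t\ge-K$.

\subsection{Estimates for the solution}

\begin{lem}\label{lem:intu}
We have $\iint_{Q_T}m\mu\cH\le C$. For each $\tau\in(0,T)$, $|u|\le C_\tau$ in $\T\times[\tau,T]$.
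\end{lem}

\begin{proof}
Let $v=K-u\ge0$, $y(t)=\int v(\cdot,t)$ and $E=\int(mv)(\cdot,T)$.

\textbf{Step 1: integral bounds.} The equations give $\frac d{dt}\int mv=\int(B\cdot p-mH)$. Since $\psi\le\mu$ and $mf\ge-C$, we have $B\cdot p-mH\ge c\,m\mu\cH-C(1+m)$. Hence
\begin{equation}\label{energy}
\int m_0v(\cdot,0)+\iint m\mu\cH\le C(1+E).
\end{equation}
Where $m\ge1$, we have $P\le m+m^{1-\gamma}P^\gamma\lesssim m+m\mu\cH$, because $\gamma\ge\alpha$. Where $m\le1$, the Hamilton--Jacobi equation gives $P^\gamma\lesssim1+(u_t+K)$. With $n=1/(\gamma-1)$, Young's inequality yields, for every $\varepsilon>0$,
\[
t^nP\le C(m+m\mu\cH)+\varepsilon t^{n+1}(u_t+K)+C_\varepsilon .
\]
By Poincar\'e's inequality and $v_t\le K$,
\[
y(t)\le\int m_0v(\cdot,t)+C\int P\le\int m_0v(\cdot,0)+KT+C\int P .
\]
We multiply by $t^n$ and integrate. Since $\iint t^{n+1}u_t\le(n+1)\int_0^Tt^ny$, a small $\varepsilon$ gives $\int_0^Tt^ny\le C(1+E)$. As $y'\le K$, also $y(T)\le C(1+E)$.

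On the other hand, the terminal condition bounds $v(\cdot,T)$ on the set $\{m(\cdot,T)\ge\varepsilon\}$. Thus $E\le\varepsilon y(T)+C_\varepsilon$ for every $\varepsilon>0$. It follows that $E\le C$. This proves the first claim, and shows that $\int_0^Tt^ny\le C$.

\textbf{Step 2: De Giorgi iteration.} By strict monotonicity and compactness of the unit sphere,
\[
(\cA(x,q)-\cA(x,0))\cdot q\ge c(|q|-1)\qquad(q\in\R^{d+1}).
\]
Let $k\ge1$ be such that $K-k\le\min_xg(x,m^0(x))$, and let $w=(v-k)^+$. Then $m\le m^0$ on $\{t=T,\ w>0\}$. Let $\eta(t)$ be Lipschitz and non-decreasing, with $\eta(0)=0$. We test the equation $\dv(\cA(x,Du)-\cA(x,0))=-\dv B^0$ with $\eta w$. The term at $t=T$ has a favorable sign, and we get
\[
\iint_{\{w>0\}}\eta\,(\cA(x,Du)-\cA(x,0))\cdot Du\le\iint w\bigl(\eta'(m^0-m)-\eta\dv B^0\bigr)\le C\iint(\eta'+\eta)w .
\]
By the Sobolev inequality in $W^{1,1}(Q_T)$,
\[
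\|\eta w\|_{L^{(d+1)/d}}\le C\iint(\eta'+\eta)w+C\iint_{\{w>0\}}\eta .
\]
Set $k_i=k(2-2^{-i})$, $t_i=\tau(1-2^{-i-1})$ and $I_i=\iint_{\{t>t_i\}}(v-k_i)^+$. Apply the last inequality at the level $k_{i+1}$, with $\eta$ rising linearly from $0$ to $1$ on $[t_i,t_{i+1}]$. Since $|\{v>k_{i+1},\,t>t_i\}|\le2^{i+1}I_i/k$, H\"older's inequality gives
\[
I_{i+1}\le C_\tau4^ik^{-1/(d+1)}I_i^{1+1/(d+1)} .
\]
By Step 1, $I_0\le C_\tau$. Hence $I_i\to0$ if $k$ is large in terms of $C_\tau$, and then $v\le2k$ for $t\ge\tau$.
\end{proof}

\subsection{Interior estimates for the density and the gradient}

We will use the function
\[
\Pi=\cH(x,D_xu)-u_t=(1-\psi(m))\cH+f(m)+V .
\]
On a set where $m\le C$, and with $\Gamma=\log$, (A2) and (A4) give
\[
\psi\asymp1,\qquad 1-\psi\asymp\alpha m,\qquad \beta\asymp1+\alpha m\cH,\qquad |f(m)|\lesssim1+|\log m| .
\]
Distinguishing the cases $m\cH\le1$ and $m\cH>1$, we deduce that
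\begin{equation}\label{beta}
1+\Pi^+\lesssim\beta\lesssim\Pi^++\log(2+\cH).
\end{equation}

\begin{rem}\label{rem:adm2}
Suppose that $m\le C$, that $\cH$ is large, and that $f(m)\ge-C\sqrt{\cH}$. Then $\ell\asymp\cH$. By (A1), $\cH$ grows at most polynomially in $P$. Proposition \ref{prop:model} therefore shows that $G=\cH-e^\theta$ and $G=\cH-\theta$ are $(N,C\cH^{-c})$-admissible, provided that $k\lesssim\beta$. In particular, the last condition in \eqref{small} holds for large $\cH$ if $k/\beta\gtrsim1/\log\cH$.
\end{rem}

\begin{lem}\label{lem:intm}
The functions $m$ and $\Pi$ are bounded above on each compact subset of $Q_T$.
\end{lem}

\begin{proof}
Fix $0<t_1<t_2<T$ and let $\chi_1(t)=((t-t_1)(t_2-t))^{-2}$ on $(t_1,t_2)$. Then $|\chi_1'|\lesssim\chi_1^{3/2}$ and $|\chi_1''|\lesssim\chi_1^2$. By Lemma \ref{lem:intu}, $u$ is bounded for $t\ge t_1$.

\textbf{Step 1: the density.} We can choose $\Gamma$ so that (H), (B), (X) hold and $\ell\gtrsim\rho^2$ on $\cR_K$ for large $\rho$. Indeed, $\ell\gtrsim f(m)$ there, so $\Gamma=\log$ works if $f\gtrsim(\log m)^2$. If $\alpha=0$ and $f=c_0\log$, we take $\Gamma(m)=\log\log m$ for large $m$. Then
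\[
\beta=c_0e^\rho=f(m)\lesssim\ell,\qquad a=e^{-\rho}\cH_{pp},\qquad h=e^{-\rho}\tr\cH_{xp},
\]
while $b_\rho$, $Y$ and $J$ vanish. So the three assumptions hold for this $\Gamma$ too.

Let $\theta=\theta_0+\chi_1-\frac\ep2u^2$, where $\theta_0$ is the least constant for which $\rho\le\theta$ in $\T\times(t_1,t_2)$. Suppose that $\theta_0$ is large. At a contact point, $\rho$ is large and $\chi_1\le\rho\lesssim\sqrt\ell$, so \eqref{small} holds. We reach a contradiction exactly as in Lemma \ref{lem:m}. As $t_1,t_2$ are arbitrary, $m$ is locally bounded. From now on, $\Gamma=\log$.

\textbf{Step 2: the function $\Pi$.} By Step 1, $m\le C$ in $\T\times[t_1,t_2]$. We may assume that $\Pi$ is positive somewhere in this set. Let $\chi=\theta_0+\log\chi_1$ and $\theta=\chi-\frac\ep2u^2$, where $\theta_0$ is the least constant for which $\Pi\le e^\theta$. For $G=\cH-e^\theta$, the function $w-u_t=\Pi-e^\theta$ has an interior maximum at a contact point.

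Suppose that $\theta_0$ is large. At this point $k=e^\theta=\Pi$ is large, and $\cH\ge\Pi-K\gtrsim\chi_1$. Also $(1-\psi)\cH\ge\Pi-C\ge1$, so $m\gtrsim1/\cH$ and $f(m)\ge-C\log\cH$. By \eqref{beta}, $1/\log\cH\lesssim k/\beta\lesssim1$. Finally, $|\chi'|^2+|\chi''|\lesssim\chi_1\lesssim\cH$. Remark \ref{rem:adm2} and Lemma \ref{key} give $\cL(w-u_t)>0$, a contradiction.
\end{proof}

It remains to bound $u_t$ from above. Lemma \ref{key} does not suffice for this, because $\ell$ may vanish when $m$ is very small.

\begin{lem}\label{lem:intgrad}
The functions $|Du|$ and $1/m$ are bounded on each compact subset of $Q_T$.
\end{lem}

\begin{proof}
Since $\cH=u_t+\Pi$ and $m=H^{-1}(x,Du)$, it is enough to bound $u_t$ from above. Fix $0<t_1<t_2<T$. For $t\in[t_1,t_2]$ we have $m,\Pi\le C$, and $|u|\le U$ for a constant $U\ge1$.

Let $z_0=(x_0,t_0)$ maximize $\min(t-t_1,t_2-t)^4u_t$ over $\T\times[t_1,t_2]$. We may assume that the maximum exceeds $10^4$. Set $\Lambda=u_t(z_0)$ and $r=\Lambda^{-1/4}$. Then $r\le\frac1{10}\min(t_0-t_1,t_2-t_0)$. It suffices to reach a contradiction when $\Lambda$ is large. For such $\Lambda$,
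\begin{equation}\label{slab}
u_t\le2\Lambda,\qquad \cH\le3\Lambda,\qquad |Du|\le C\Lambda\qquad\text{when }|t-t_0|\le r .
\end{equation}

\textbf{Step 1: the density is small where $u_t$ is large.} We claim that
\begin{equation}\label{tiny}
m\le e^{-c\sqrt\Lambda}\quad\text{wherever }|t-t_0|\le r/2\text{ and }u_t\ge\Lambda/5 .
\end{equation}
Fix a smooth $\chi_2\ge\frac1{10}$ with $\chi_2=\frac1{10}$ on $[-\frac12,\frac12]$ and $\chi_2(\pm1)=3$. Let
\[
\chi=\sqrt\Lambda\,\chi_2\Bigl(\frac{t-t_0}r\Bigr),\qquad \theta=\chi-\tfrac\ep2u^2,\qquad G=\cH-\theta,
\]
and consider
\[
W=w-(1-\Lambda^{-1/2})u_t=\Pi+\Lambda^{-1/2}u_t-\theta .
\]
By \eqref{slab}, $W<0$ when $|t-t_0|=r$. Suppose that $W$ has a positive maximum in $\{|t-t_0|\le r\}$. At that point $u_t\ge\Lambda/20$ and $-2\sqrt\Lambda\le\Pi\le C$, so $\cH\asymp\Lambda$. By \eqref{beta}, $k=1\lesssim\beta\lesssim\log\Lambda$. Hence $f(m)\ge\Pi-C\beta\ge-C\sqrt\Lambda$. Moreover, $|\chi'|\lesssim\Lambda^{3/4}$ and $|\chi''|\lesssim\Lambda$. Remark \ref{rem:adm2}, Lemma \ref{key} and \eqref{Lut} give $\cL W>0$, which is impossible.

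So $W\le0$. At the points considered in \eqref{tiny} we get $f(m)+V\le\Pi\le-\sqrt\Lambda/10$, and the claim follows.

\textbf{Step 2: doubling of variables.} We regard $u$ as periodic on $\R^d$. For $z=(x,t)$ and $z'=(x',t')$, let
\[
n=\bigl(|t-t'|^2+L^2|x-x'|^2\bigr)^{1/2},
\]
where $L\ge\Lambda$ will be chosen below. Set
\[
n_0=\frac{8U}\Lambda,\qquad \varphi(n)=\frac\Lambda2\Bigl(n-\frac{n^2}{4n_0}\Bigr),\qquad \chi_3(t)=\frac{32U}{r^2}(t-t_0)^2 .
\]
On $[0,n_0]$ we have $\Lambda/4\le\varphi'\le\Lambda/2$ and $\varphi''=-\Lambda^2/(32U)$. We maximize
\[
u(z)-u(z')-\varphi(n)-\chi_3(t)\qquad\text{over }\{|t-t_0|\le r/4,\ n\le n_0\}.
\]
The maximum is positive, because $u_t(z_0)>\varphi'(0)$. Since $\varphi(n_0)=3U$ and $\chi_3(t_0\pm r/4)=2U$, it is attained at an interior pair with $z\ne z'$. Both points lie in $\{|t-t_0|\le r/2\}$, and
\[
D_xu(z)=D_xu(z')=\varphi'L^2\frac{x-x'}n,\qquad u_t(z')=\varphi'\frac{t-t'}n,\qquad u_t(z)=u_t(z')+\chi_3' .
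\]
Using \eqref{slab} and $\chi_3\le u(z)-u(z')\le C\Lambda n$, we obtain
\begin{equation}\label{close}
|x-x'|\le CL^{-2}n,\qquad |\chi_3'|^2\le C\Lambda^{3/2}n\le C\sqrt\Lambda .
\end{equation}
In particular, $|t-t'|/n$ is close to $1$. As $u_t\ge-K$, it follows that $t>t'$ and that $u_t\ge\Lambda/5$ at both points. Thus \eqref{tiny} holds at both points.

Let $\rho,A,F$ and $\rho',A',F'$ denote the values at $z$ and $z'$. The coefficients $A$ and $F$ are polynomials in $\cH$, the derivatives of $\cH$ and $V$, and the functions $\psi,m\psi',\mu,m\mu',mf'$. By (A4), the $\rho$-derivatives of these five functions are $O(m^\delta)$ for $m\le1$. Since $\beta\ge c$, the Hamilton--Jacobi equation gives $|\rho-\rho'|\le C|\chi_3'|+\Lambda^C|x-x'|$. By \eqref{tiny},
\begin{equation}\label{coef}
|A-A'|+|F-F'|\le\Lambda^{C_1}|x-x'|+e^{-c\sqrt\Lambda}|\chi_3'|,
\end{equation}
with $C_1$ independent of $L$. We take $L=\Lambda^{C_1+1}$.

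By (A1) and \eqref{slab}, $|\xi|^2+(H_p\cdot\xi)^2\le C\Lambda\,\cH_{pp}\xi\cdot\xi$ at both points. Since \eqref{B2} holds everywhere for \eqref{model}, \eqref{A} and \eqref{strict} give $A,A'\ge2\lambda_0I$ with $\lambda_0=c/\Lambda$. Write $A=\lambda_0I+\Sigma^2$ and $A'=\lambda_0I+\Sigma'^2$, with $\Sigma,\Sigma'$ positive definite. Then $|\Sigma-\Sigma'|^2\le C\Lambda|A-A'|^2$.

Let $X=D^2(u-\chi_3)(z)$ and $X'=D^2u(z')$, and let $\Xi$ be the Hessian of $\varphi(n)$ as a function of $z-z'$. Then $\Xi\le\Lambda L^2n^{-1}I$, and the second order condition at the maximum reads
\[
Xe\cdot e-X'e'\cdot e'\le\Xi(e-e')\cdot(e-e')\qquad(e,e'\in\R^{d+1}).
\]
Taking $e=e'$ gives $X\le X'$. Taking $e=-e'=(z-z')/|z-z'|$ gives $(X-X')e\cdot e\le4\varphi''$, because $n\ge|z-z'|$. So $\tr(X-X')\le4\varphi''$. Taking for $e,e'$ the corresponding columns of $\Sigma,\Sigma'$ and summing gives
\[
\tr(\Sigma^2X-\Sigma'^2X')\le\Lambda L^2n^{-1}|\Sigma-\Sigma'|^2 .
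\]
We subtract the equations \eqref{Q} at $z$ and $z'$, and find
\[
F-F'\le\chi_3''+4\lambda_0\varphi''+C\Lambda^2L^2n^{-1}|A-A'|^2 .
\]
By \eqref{close} and \eqref{coef}, the left side and the last term are bounded. Hence $c\Lambda\le C+C\sqrt\Lambda$, which is false for large $\Lambda$.
\end{proof}

\subsection{Classical solutions for positive times}

\begin{proof}[Proof of Theorem \ref{thm2}]
\textbf{Existence.} Convolution with the heat kernel gives densities $m_0^n$ that satisfy (M), with $m_0^n\le\|m_0\|_\infty$ and $m_0^n\to m_0$ in $L^1$. Let $(u^n,m^n)$ be the corresponding solutions.

By Lemmas \ref{lem:intu} and \ref{lem:intgrad} and Theorem \ref{thm:reg}, the sequence $u^n$ is bounded in $C^{3,\nu}_{\rm loc}(Q_T)$. In particular, $m^n(\cdot,T/2)$ is bounded in $C^1$ and bounded away from zero. Theorem \ref{thm:apriori} on $[T/2,T]$ and Theorem \ref{thm:reg} extend the bounds up to $t=T$. A subsequence therefore converges in $C^3_{\rm loc}\times C^2_{\rm loc}$ on $\T\times(0,T]$ to a pair $(\bar u,\bar m)$. This pair has the stated regularity, solves the equations and the terminal condition, and satisfies $\bar m>0$ and $\bar u_t\ge-K$.

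By (A1), $|B|\le CR^{-1}m\mu\cH+C_Rm$ for all large $R$. For $\phi\in C^1(\T)$, Lemma \ref{lem:intu} then gives
\[
\Bigl|\int\phi\,\bigl(m^n(\cdot,t)-m_0^n\bigr)\Bigr|\le\|D\phi\|_\infty\,(C/R+C_Rt).
\]
Letting $n\to\infty$, then $t\to0$, and then $R\to\infty$, we see that $\bar m(\cdot,t)\to m_0$ weakly.

\textbf{Uniqueness.} Let $(u,m)$ be any pair as in the statement, with $u_t\ge-K'$ for some $K'>0$. Then $u+K't$ decreases, as $t\downarrow0$, to a function $u_0$ with values in $[-\infty,\infty)$. We compare $(u,m)$ with the approximations. Let $\Phi=\arctan$ and
\[
I_n(t)=\int(m-m^n)\,\Phi(u-u^n)\,dx .
\]
For $t\le\tau$ we have $u(\cdot,t)\le u(\cdot,\tau)+K'\tau$, and the right side is continuous in $x$. By the weak convergence of $m(\cdot,t)$,
\[
\limsup_{t\to0}\int m\,\Phi(u-u^n)\le\int m_0\,\Phi\bigl(u(\cdot,\tau)+K'\tau-u^n(\cdot,0)\bigr).
\]
We let $\tau\to0$, and use dominated convergence for the term with $m^n$. This gives
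\[
\limsup_{t\to0}I_n(t)\le\int(m_0-m_0^n)\,\Phi\bigl(u_0-u^n(\cdot,0)\bigr)\le2\|m_0-m_0^n\|_{L^1}.
\]
Since $I_n(T)\ge0$, \eqref{LLid} yields
\[
\iint_{Q_T}\Phi'(u-u^n)\bigl(\cA(x,Du)-\cA(x,Du^n)\bigr)\cdot D(u-u^n)\le2\|m_0-m_0^n\|_{L^1}.
\]
By Fatou's lemma and the strict monotonicity of $\cA$, $Du=D\bar u$. Thus $m=\bar m$, and the terminal condition gives $u=\bar u$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BP} G. Bocchi and A. Porretta, \emph{Entropy-minimizing dynamical transport on Riemannian manifolds}, arXiv:2401.01953.

\bibitem{CG} P. Cardaliaguet and P. J. Graber, \emph{Mean field games systems of first order}, ESAIM Control Optim. Calc. Var. 21 (2015), 690--722.

\bibitem{CMP} P. Cardaliaguet, S. Mu\~noz and A. Porretta, \emph{Free boundary regularity and support propagation in mean field games and optimal transport}, arXiv:2308.00314.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

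\bibitem{GU} D. Gomes and M. Ucer, \emph{Existence and structure for first-order time-dependent mean-field games with local couplings}, arXiv:2606.28378.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. 6 (2006), 221--251.

\bibitem{IL} H. Ishii and P.-L. Lions, \emph{Viscosity solutions of fully nonlinear second-order elliptic partial differential equations}, J. Differential Equations 83 (1990), 26--78.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007), 229--260.

\bibitem{Li82} G. M. Lieberman, \emph{Solvability of quasilinear elliptic equations with nonlinear boundary conditions}, Trans. Amer. Math. Soc. 273 (1982), 753--765.

\bibitem{Li84} G. M. Lieberman, \emph{The nonlinear oblique derivative problem for quasilinear elliptic equations}, Nonlinear Anal. 8 (1984), 49--65.

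\bibitem{Lions} P.-L. Lions, \emph{Courses at the Coll\`ege de France}, www.college-de-france.fr.

\bibitem{LS} P.-L. Lions and P. E. Souganidis, \emph{Extended mean-field games}, Atti Accad. Naz. Lincei Rend. Lincei Mat. Appl. 31 (2020), 611--625.

\bibitem{MM} N. Mimikos-Stamatopoulos and S. Mu\~noz, \emph{Regularity and long time behavior of one-dimensional first-order mean field games and the planning problem}, arXiv:2204.06474.

\bibitem{Mu1} S. Mu\~noz, \emph{Classical and weak solutions to local first-order mean field games through elliptic regularity}, arXiv:2006.07367.

\bibitem{Mu2} S. Mu\~noz, \emph{Classical solutions to local first-order extended mean field games}, arXiv:2102.13093.

\bibitem{Po} A. Porretta, \emph{Regularizing effects of the entropy functional in optimal transport and planning problems}, arXiv:2203.04856.

\end{thebibliography}
\end{document}
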